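# A ROUNDING PROOF OF THE EDMONDS–GILES THEOREM

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Edmonds–Giles theorem for submodular functions on crossing families, with arbitrary weights and arbitrary lower and upper bounds. For integer weights, any optimal dual solution defines a potential on the vertices, and the integer part of this potential yields an integral optimal dual solution. Only the basic facts of linear programming are assumed. The proof does not supply an algorithm for the primal problem.

The same rounding gives a direct proof of a theorem of Abdi, Cornuéjols and Zambelli on two crossing families, for a weakly connected digraph with no bounds on the variables.

## 0. Introduction

Edmonds and Giles [3] proved that the linear system describing submodular flows is totally dual integral. Their result contains the polymatroid intersection theorem and the Lucchesi–Younger theorem, and their proof is still the standard one (see [10] and [11, Chapter 60]). It selects an optimal dual solution which is extremal for a second objective function, and shows by uncrossing that its support is cross-free. It then represents this support by a directed tree, recognizes the corresponding rows as a network matrix, and applies the theory of totally unimodular matrices.

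Frank [4] gave an algorithmic proof. He constructs an integer potential by augmenting paths, first for intersecting families, and reaches crossing families through a theorem of Lovász [8] on extending the submodular function. Abdi, Cornuéjols and Zambelli [1] derived the theorem from the intersection theorem for base polyhedra and a characterization of box-total dual integrality [2]. Recently Li and DeVos [7] gave a short proof of a feasibility version for jump systems, which involves neither weights nor dual solutions.

The purpose of this note is to show that much less is needed. Take any pair of optimal primal and dual solutions, and assign to each vertex the total dual weight of the sets containing it. Round these numbers down. The optimality conditions on the arrows survive, since they compare a difference of two such numbers with an integer. A short lemma on crossing families then turns the rounded numbers back into a dual solution. This lemma and the rounding replace the second optimization, the tree representation and total unimodularity. The submodular function is never extended, and its submodularity is used in a single line.

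The closest earlier work is [4], from which we take the terminology and the idea of recovering a dual solution from the level sets of a potential. The two merging steps in our Lemma 3 occur in Lemmas 3, 12 and 14 of that paper, and related decompositions appear in [5, 8]. It is folklore that difference inequalities with integer right-hand sides survive rounding. In discrete convex analysis, the corresponding property of optimal potentials is part of their L-convexity [9, Chapter 9]. The passage from dual to primal integrality is the usual one of Hoffman [6] and Edmonds and Giles [3]. What is new, as far as we know, is the observation that rounding the potential of an arbitrary dual optimum proves the theorem directly, for crossing families, with no structure theory or algorithm preceding it. We reprove the theorem of [4], not its algorithm.

The whole proof is in Sections 2–4. Section 5 is an application of the method.

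## 1. Preliminaries

Let $G=(V,E)$ be a finite directed graph, whose edges we call *arrows*. The incidence vector of a set $X$ is $\chi_X$. A *$v\bar u$-set* is a subset of $V$ which contains $v$ but not $u$. A vector $p\in R^V$ is called a *potential*, and we write
$$\Delta p(e)=p(v)-p(u)\qquad\text{for } e=uv\in E .$$
Thus $\Delta$ is linear and vanishes on constant vectors. Floors and ceilings of vectors are taken componentwise.

A family $\mathcal F$ of subsets of $V$ is *crossing* if $K\cap L$ and $K\cup L$ belong to $\mathcal F$ whenever $K,L\in\mathcal F$, $K\cap L\neq\emptyset$ and $K\cup L\ne V$. A real function $b$ on $\mathcal F$ is *crossing submodular* if
$$b(K)+b(L)\ge b(K\cap L)+b(K\cup L)$$
for all such pairs. (Nested pairs, which are excluded in [4], satisfy both requirements trivially.)

Let $A$ be the matrix having the row $a_F=\Delta\chi_F$ for each $F\in\mathcal F$. Its entry is $+1$ at an arrow entering $F$, $-1$ at an arrow leaving $F$, and $0$ elsewhere. Let $d\in R^E$ be a weighting and let $f\le g$ be bounds on the arrows, where $f(e)=-\infty$ and $g(e)=+\infty$ are permitted. We study the program
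$$\max\ dx\quad\text{s.t.}\quad f\le x\le g,\ \ Ax\le b, \tag{1}$$
and its dual
$$\min\ yb+zg-wf\quad\text{s.t.}\quad y,z,w\ge0,\ \ yA+z-w=d. \tag{2}$$
A component of $z$ or $w$ belonging to an infinite bound is fixed at $0$ and contributes nothing to the objective.

**Theorem 1** (Edmonds and Giles). *Let $b$ be crossing submodular on a crossing family $\mathcal F$, and suppose that* (1) *has an optimal solution.*

(a) *If $d$ is integral, then* (2) *has an integral optimal solution.*

(b) *If $b$ and the finite components of $f$ and $g$ are integral, then* (1) *has an integral optimal solution.*

**Remark.** Theorem 1 of [4] is the case where $b$ is integral, $d\ge0$, $f=0$ and $g=1$. There the feasible set is bounded, so a feasible program has an optimum, and $w$ is just the slack in the dual constraint $yA+z\ge d$.

We shall use the duality theorem of linear programming, with complementary slackness. We shall also use that a linear function on a non-empty polytope attains its maximum at one of the finitely many vertices, and that a vertex is determined by the constraints it meets with equality.

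## 2. Strict sets

Fix a feasible solution $x$ to (1). A member $F$ of $\mathcal F$ is *strict* if $a_Fx=b(F)$.

**Lemma 2.** *The strict sets form a crossing family.*

**Proof.** The slack $\varepsilon(F)=b(F)-a_Fx$ is nonnegative. It is crossing submodular, because $\chi_K+\chi_L=\chi_{K\cap L}+\chi_{K\cup L}$. So if $K,L$ are strict, $K\cap L\ne\emptyset$ and $K\cup L\ne V$, then
$$0=\varepsilon(K)+\varepsilon(L)\ge\varepsilon(K\cap L)+\varepsilon(K\cup L),$$
and both terms on the right are zero. $\square$

The *potential of* a vector $y\ge0$ on $\mathcal F$ is $p=\sum_F y(F)\chi_F$. It satisfies $yA=\Delta p$. If $x$ and $(y,z,w)$ are optimal, complementary slackness gives
$$y(F)>0\ \to\ F\text{ is strict}, \tag{3a}$$
$$x(e)>f(e)\ \to\ \Delta p(e)\le d(e), \tag{3b}$$
$$x(e)<g(e)\ \to\ \Delta p(e)\ge d(e). \tag{3c}$$

Conversely, suppose that $y\ge0$ and its potential satisfy (3). Let $z$ and $w$ be the positive and negative parts of $d-yA$. Then $z(e)>0$ only if $x(e)=g(e)$, and $w(e)>0$ only if $x(e)=f(e)$. Hence $(y,z,w)$ is feasible and complementary to $x$, so it is optimal. It is integral if $y$ and $d$ are. For part (a) it is therefore enough to find an integral $y\ge0$ satisfying (3).

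## 3. Potentials

The next lemma produces integral vectors $y$ from integral potentials.

**Lemma 3.** *Let $\mathcal S$ be a crossing family on $V$. Let $q$ be an integral potential such that $\mathcal S$ contains a $v\bar u$-set whenever $q(v)>q(u)$. Then $q$ differs by a constant from a sum of incidence vectors of members of $\mathcal S$, repetitions being allowed.*

**Proof.** We may assume $q\ge0$, so that $q=\sum_{i\ge1}\chi_{V_i}$, where $V_i=\{v: q(v)\ge i\}$. Call an intersection of members of $\mathcal S$ a *cell*, counting $V$ as the intersection of no members. For $v\in V_i$, the intersection of all members containing $v$ lies in $V_i$, by the hypothesis. So $V_i$ is a union of cells.

If two cells $\bigcap_j K_j$ and $\bigcap_k L_k$ have a common element, their union $\bigcap_{j,k}(K_j\cup L_k)$ is again a cell, since each $K_j\cup L_k$ is either $V$ or a member of $\mathcal S$. Hence $V_i$ is a *disjoint* union of non-empty cells, and it suffices to prove the conclusion for the incidence vector of a non-empty cell $C$.

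Write $C=K_1\cap\dots\cap K_t$ with $K_j\in\mathcal S$ and $t$ as small as possible. Any two of the $K_j$ have union $V$, for otherwise they could be replaced by their intersection. Thus every vertex outside $C$ is missed by exactly one $K_j$, that is,
$$\chi_{K_1}+\dots+\chi_{K_t}=\chi_C+(t-1)\chi_V. \qquad\square$$

**Proof of Theorem 1(a).** Let $x$ and $(y,z,w)$ be any optimal solutions to (1) and (2). Let $p$ be the potential of $y$, so that (3) holds, and put
$$q=\lfloor p\rfloor .$$

If $k$ is an integer, then $p(v)\le p(u)+k$ implies $q(v)\le q(u)+k$, and likewise with $\ge$. Since $d$ is integral, (3b) and (3c) remain true with $q$ in place of $p$.

If $q(v)>q(u)$, then $p(v)>p(u)$, so some $F$ with $y(F)>0$ is a $v\bar u$-set. This $F$ is strict by (3a). By Lemma 2, we can thus apply Lemma 3 to $q$ and the family of strict sets. We obtain an integral $y'\ge0$, positive on strict sets only, whose potential differs from $q$ by a constant. So $y'$ satisfies (3). $\square$

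## 4. Primal solutions

**Proof of Theorem 1(b).** Let $x^*$ be optimal, and replace $f$ and $g$ by $\lfloor x^*\rfloor$ and $\lceil x^*\rceil$. The new box contains $x^*$ and lies in the old one, so the optimum value is unchanged. The feasible set is now a polytope $Q$. Let $x$ be an optimal vertex of $Q$.

Write all constraints in the form $\le$, and let $c$ be the sum of the coefficient vectors of those which $x$ meets with equality. Then $c$ is integral, and $x$ is its only maximizer on $Q$. Fix an arrow $e$. As $Q$ has finitely many vertices, $x$ maximizes both $Nc$ and $Nc+\chi_{\{e\}}$ when the integer $N$ is large enough. Both maxima are integers, by part (a), the duality theorem and the integrality of $b,f,g$. Their difference is $x(e)$. Hence $x$ is integral. $\square$

## 5. Two crossing families

The following result is the dual integrality statement of [1, Theorem 9], where it is deduced from the intersection theorem for base polyhedra. Here it is enough to round one potential down and the other up. For $i=1,2$, let $b_i$ be crossing submodular on a crossing family $\mathcal F_i$ on $V$, and let $A_i$ be the matrix belonging to $\mathcal F_i$. No bounds are imposed on $x$.

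**Theorem 4** (Abdi, Cornuéjols and Zambelli). *Suppose that $G$ is weakly connected, $d$ is integral and $\max\{dx: A_1x\le b_1,\ A_2x\le b_2\}$ is attained. Then the dual program*
$$\min\ y_1b_1+y_2b_2\quad\text{s.t.}\quad y_1,y_2\ge0,\ \ y_1A_1+y_2A_2=d$$
*has an integral optimal solution.*

**Proof.** Take optimal solutions $x$ and $(y_1,y_2)$, and let $p_i$ be the potential of $y_i$. Since $\Delta(p_1+p_2)=d$ is integral and $G$ is weakly connected, there is a real constant $\theta$ for which $p_1+p_2+\theta$ is integral. Put
$$q_1=\lfloor p_1\rfloor,\qquad q_2=\lceil p_2+\theta\rceil .$$
Then $q_1+q_2=p_1+p_2+\theta$, whence $\Delta q_1+\Delta q_2=d$.

If $q_i(v)>q_i(u)$, then $p_i(v)>p_i(u)$, so some $v\bar u$-set $F\in\mathcal F_i$ has $y_i(F)>0$ and is therefore strict for $b_i$. Lemmas 2 and 3 give an integral $y_i'\ge0$, positive only on the strict members of $\mathcal F_i$, with $y_i'A_i=\Delta q_i$. The pair $(y_1',y_2')$ is feasible and complementary to $x$, so it is optimal. $\square$
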